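# More Edits, Stable for How Long? The Exact Growth Exponent and Lifetime of Lifelong Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Normalization (LN) centers and whitens the gradients of a sequential model editor using running statistics. Ma et al. (2026) attribute its resilience to a feedback loop between accurate statistics and stable weights, but their guarantees assume that the drift produced by this loop is summable. We analyze the loop itself, for i.i.d. edits applied one at a time, at **every step size** and with **no drift assumption**. Its behavior is governed by a leverage $\rho\in[0,1]$, which measures how well a linear function of the keys can imitate a constant. For possibly nonconvex losses of quadratic growth with sector ratio $\kappa$, the worst-case growth exponent of the weights after a long warm-up is exactly

$$\frac{\kappa-1}{2\sqrt\kappa}\sqrt{\rho(1-\rho)}-(1-\rho),$$

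clipped to $[0,1]$. Thus LN is stable forever, up to logarithms, when $\rho<4\kappa/(1+\kappa)^2$. Between this threshold and $1$, two mutually consistent edits can make it diverge. For bounded gradients with a stability margin, a warm-up of $r$ edits guarantees a lifetime of $r\exp(\Omega(1/\sqrt{1-\rho}))$ steps. A cross-entropy stream that collapses almost surely shows that this is sharp up to the constant in the exponent. The analysis also yields two simple repairs.

## 1. Introduction

Lifelong model editing writes a stream of corrections into the weights of a language model. Its characteristic failure is collapse: the edited matrix grows and unrelated abilities disappear (Gupta et al., 2025). Editors that normalize gradients by running statistics last unusually long (Li et al., 2025), in some experiments for millions of edits (Gu et al., 2025).

Ma et al. (2026) named this ingredient Lifelong Normalization and proposed an explanation. Accurate statistics give bounded updates, bounded updates limit the drift of the gradient distribution, and slow drift keeps the statistics accurate. They also observed that early edits help later ones.

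One link in this explanation is unproved. Their estimation bounds assume a drift of order $t^{-1-\epsilon}$ at step $t$, while their update bound only yields a drift of order $1$. This leaves the central question open.

> **Q1.** *When LN is fed the gradients that its own updates produce, does the model stay stable, for how long, and what determines the answer?*

We answer Q1 with matching upper and lower bounds. The loop can be self-correcting or self-amplifying. It runs on the clock $\log(t/r)$, where $r$ is the warm-up length, at a speed of order at most $\sqrt{1-\rho}$. An editor can therefore look stable for a very long time while heading for collapse. There are three contributions.

- **An exact exponent.** We determine the worst-case growth exponent for losses of quadratic growth (Theorems 3.2 and 3.3). It does not depend on the step size or the dimensions, and it changes sign at the Kantorovich constant $4\kappa/(1+\kappa)^2$.
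- **A sharp lifetime.** For bounded gradients, we show that warm-up multiplies the guaranteed lifetime, but that no finite warm-up prevents collapse in general (Theorem 3.6).
- **Two repairs.** A constant key coordinate or an arbitrarily weak output anchor gives guarantees for an unlimited horizon (Corollary 4.1).

## 2. Preliminaries

### 2.1 Lifelong Model Editing

We edit one matrix $W\in\mathbb R^{d\times d_h}$, with one edit per step. An edit is a pair $(h,\ell)$. The key $h$ is the input of the edited module, and $\ell(u)$ is the loss when that module outputs $u$. The function $\ell$ includes the target and all later layers. The *value gradient* is $v=\nabla\ell(Wh)$.

Edits are i.i.d., with $|h|\le1$, $\bar h=\mathbb Eh$ and $K=\mathbb E[hh^\top]\succ0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Define

$$L(W)=\mathbb E[\ell(Wh)-\ell(0)],\qquad V(W)=\mathbb Ev,$$

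$$G(W,m)=\mathbb E[(v-m)h^\top]=\nabla L(W)-m\bar h^\top .$$

The **leverage** of the keys is

$$\rho=\bar h^\top K^{-1}\bar h=1-\min_\nu\mathbb E\big(1-\langle\nu,h\rangle\big)^2\in[0,1].$$

It is $0$ for centered keys and close to $1$ if some key feature is nearly constant and nonzero.

### 2.2 Lifelong Normalization Strategy

Start from $m_0=0$ and $\Psi_0=\epsilon_0I$ with $\epsilon_0>0$. With $v_t=\nabla\ell_t(W_{t-1}h_t)$ and $x_t=v_t-m_{t-1}$, LN performs

$$
\begin{aligned}
m_t&=m_{t-1}+x_t/t,\qquad \Psi_t=\Psi_{t-1}+(1-1/t)\,x_tx_t^\top,\\
W_t&=W_{t-1}-\gamma\Big(\frac{\Psi_t}{t-d-1}\Big)^{-1/2}(v_t-m_t)h_t^\top .
\end{aligned}\tag{1}
$$

The first $r\ge d+1$ steps are a *warm-up*, in which only the statistics change and $W_t=W_0$.

This is the StableEdit recursion of Ma et al. at batch size one, with their statistics-only warm-up. Their ridge solve multiplies the key by $w=(|h|^2+\lambda)^{-1}$. Replacing $h$ by $wh$ and $\ell(u)$ by $w\ell(u/w)$ absorbs this factor and leaves $v$ unchanged. Our assumptions refer to these effective keys and losses. We omit their numerical eigenvalue floor and the factor $\|\tilde h\|^2$, which their ablation finds inessential. All results also hold when only the diagonal of $\Psi_t$ is kept.

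## 3. Analysis of the Closed Normalization Loop

### 3.1 Why the Running Mean Can Amplify Itself

We begin with a heuristic, which the proofs do not use. The weights move much faster than $m_t$, so they should settle where $G(W,m)\approx0$. The mean then follows $dm/d\log t\approx V(W)-m$.

When $G=0$, the residual $v-m$ is orthogonal to every linear function of $h$. Its mean comes only from the part of the constant function that the keys cannot represent, and this part has $L^2$ norm $\sqrt{1-\rho}$. That explains the slow clock. The motion is not a gradient flow of $L$, however, and it can lead outward when different edits have different curvature.

### 3.2 The Exact Growth Exponent

**Assumption 3.1 (Quadratic growth).** Almost surely, $\nabla\ell$ is $\Lambda$-Lipschitz and $|\nabla\ell(0)|\le\Lambda$. There are $0<\alpha\le\beta$ and $b\ge0$ such that, for every $W$ and with $u=Wh$,

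$$\mathbb E\langle v-\alpha u,\ \beta u-v\rangle\ge-b.\tag{2}$$

Put $\kappa=\beta/\alpha$ and

$$\chi=\chi(\rho,\kappa)=\frac{\kappa-1}{2\sqrt\kappa}\sqrt{\rho(1-\rho)}-(1-\rho).$$

Convexity is not required. For example, each loss may be an $\alpha$-strongly convex, $\beta$-smooth function plus an arbitrary term with uniformly bounded, Lipschitz gradient. Then (2) holds with every ratio above $\beta/\alpha$, which suffices because $\chi$ is continuous.

We measure the size of the state by

$$D_t=\max\{1,\ \|W_t\|,\ |m_t|,\ (\operatorname{tr}\Psi_t/t)^{1/2}\}.$$

**Theorem 3.2 (Closed-loop upper bound).** *Let Assumption 3.1 hold. Fix any $\gamma>0$ and any $a\in[0,1)$ with $a>\chi$. For all sufficiently large $r$, run (1) from any state at step $r$ with $\Psi_r\succeq\epsilon_0I$ and $D_r\le D\le r/\log^5r$. With probability at least $1-1/r$, simultaneously for all $T>r$,*

$$\max\Big\{|m_T|,\ \Big(\frac1T\sum_{r<t\le T}\|W_{t-1}\|^2\Big)^{1/2}\Big\}\le D\,(T/r)^a\log^4T .$$

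*In particular, if $\rho<4\kappa/(1+\kappa)^2$, one may take $a=0$.*

After a warm-up, $D_r$ is bounded by a constant, so the hypothesis on the state is automatic. The theorem also allows the first $r$ steps to be real edits. It covers step sizes at which ordinary gradient descent diverges exponentially.

Let $R_T^2=T^{-1}\sum_{t\le T}\|W_{t-1}\|^2$. Up to additive and multiplicative constants, this is the average expected loss on incoming edits.

**Theorem 3.3 (The exponent is attained).** *Suppose $0<\chi(\rho,\kappa)<1$. There is a stream with leverage $\rho$ that satisfies Assumption 3.1 with ratio $\kappa$ and has the following properties.*

*(a) It consists of two edits whose quadratic losses have a common minimizer.*

*(b) For some $W_0$ and $c>0$, and for every $\gamma>0$,*

$$\lim_{r\to\infty}\mathbb P\big(R_T\ge c\,(T/r)^{\chi}\text{ for all }T\ge r\big)=1 .$$

**Corollary 3.4 (No intermediate exponents).** *Let Assumption 3.1 hold with $\chi<1$, and put $\hat\chi=\limsup_T\log(1+R_T)/\log T$. For every step size and warm-up length, almost surely either $\hat\chi\le\max\{\chi,0\}$ or $\hat\chi=1$. For large $r$, the second alternative has probability at most $1/r$.*

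If $\chi\ge1$, Theorem 3.3 with smaller ratios gives every exponent in $(0,1)$, and Appendix B.3 shows that $\hat\chi\le1$ always. Hence, as $r\to\infty$, the supremum of the growth exponent over all streams is exactly

$$\min\{1,\max\{\chi(\rho,\kappa),0\}\}.$$

For $\kappa=100$, the stability threshold is $\rho\approx0.039$. The exponent is about $0.48$ at $\rho=0.99$, but only $0.05$ at $\rho=0.9999$. So LN can last for two different reasons. Small leverage makes the loop contract, while leverage near one makes it slow. The proofs are in Appendices B.1–B.3.

### 3.3 Lifetime and the Cumulative Effect

We turn to bounded gradients, such as those of cross-entropy.

**Assumption 3.5 (Bounded gradients with a margin).** Almost surely $|\nabla\ell|\le\Lambda$, and $\operatorname{Cov}(v)\succeq\sigma^2I\succ0$ for every $W$. There are $\delta,c_0,b>0$ such that

$$\langle W,G(W,m)\rangle\ge c_0\|W\|-b\qquad\text{for all }W\text{ and all }|m-V(W_0)|\le\delta .$$

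The last condition says that large weights are pulled back while the running mean stays near its initial value. For convex losses, it holds for some $\delta$ whenever $L(W)-\langle V(W_0),W\bar h\rangle$ is coercive. It does not assume that the running mean stays there.

**Theorem 3.6 (Sharp lifetime).** *Fix any $\gamma>0$.*

*(a) **Survival.** Under Assumption 3.5, for all large $r$, with probability at least $1-1/r$,*

$$\|W_t\|\le C\log t\qquad\text{for all }\ r\le t\le r\exp\Big(\frac{\delta}{4\Lambda\sqrt{1-\rho}}\Big).$$

*If $\rho=1$, the bound holds for all $t\ge r$.*

*(b) **Collapse.** For every $\rho\in(0,1)$ there are a binary cross-entropy stream of leverage $\rho$ and an initial weight that satisfy Assumption 3.5 with $\Lambda=1$ and $\delta=1/10$, and for which*

$$\max\Big\{\|W_t\|:\ n\le t\le n\exp\Big(\frac{80}{\sqrt{1-\rho}}\Big)\Big\}\ge cn.\tag{3}$$

*For every warm-up length, (3) holds almost surely for all large $n$. For large $r$, it holds for all $n\ge r$ with probability at least $1-1/r$.*

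On the stream in (b), the first time $T$ at which the weight reaches $cr$ therefore satisfies, with high probability,

$$\frac1{40\sqrt{1-\rho}}\le\log\frac Tr\le\frac{80}{\sqrt{1-\rho}}.$$

At that time the model predicts the same label on every key, and its expected loss is $\Omega(r)$. This gives the cumulative effect a precise form for stability: doubling the warm-up doubles both bounds on the lifetime.

The collapsing stream satisfies the smoothness and spectrum conditions of Ma et al., and its update norms are almost surely bounded. Their mean-drift diagnostic also decays on it, since $|m_t-m_{t-1}|\le2/t$. Their conditional theorems are not contradicted, but these properties do not imply stability. The proof is in Appendix B.4.

## 4. Closing the Loop: Two Repairs

The positive term in $\chi$ vanishes at $\rho=1$ and at $\kappa=1$. An editor can enforce either condition.

**Corollary 4.1.** *For every step size, each of the following bounds holds with probability at least $1-1/r$ when $r$ is large.*

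*(a) **Constant coordinate.** Append a constant coordinate to the keys in (1). If the augmented stream satisfies Assumption 3.5, then $\|W_t\|=O(\log t)$ for all time. If it satisfies Assumption 3.1, with any $\kappa$, then $R_T\le T^{o(1)}$.*

*(b) **Output anchor.** Suppose only that $\rho<1$ and that $\nabla\ell$ is uniformly bounded and Lipschitz. Add $\alpha(W_{t-1}-W_0)h_t$ to $v_t$ before normalization, for any $\alpha>0$. Then $R_T=O(\log^4T)$ for all time.*

*Proof.* In (a), $\rho=1$ and $\chi=0$, so Theorem 3.6(a) and Corollary 3.4 apply. In (b), the modified gradient differs from $\alpha u$ by a bounded vector. Thus (2) holds with $\beta=\alpha$, and Theorem 3.2 applies with $a=0$. ∎

When the ridge factor is constant, repair (a) amounts to editing a bias vector along with the matrix. It stabilizes the stream of Theorem 3.6(b). Repair (b) needs neither convexity nor a margin.

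## 5. Related Work

**Stability of sequential editing.** The closest work is Ma et al. (2026), from which we take the algorithm and the proposed loop. For locate-then-edit methods, M. Liu et al. (2026) derive exponential norm growth from empirically fitted scaling relations and counter it by anchoring value norms. B. Liu et al. (2026) prove linear, logarithmic and constant growth bounds for several such editors, assuming that the residuals stay bounded. Neither analysis treats running normalization. Theorem 3.2 assumes no bound along the trajectory.

**Adaptive and centered stochastic updates.** The preconditioner in (1) is about $\sqrt t$ times that of full-matrix AdaGrad (Duchi et al., 2011), so the steps need not vanish. Classical two-timescale theory (Borkar, 1997) assumes vanishing steps and bounded iterates. Subtracting a learned average also arises in reinforcement learning (Naik et al., 2024), and Antrobius and Zhang (2026) show that differential temporal-difference learning can diverge.

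**Techniques.** We borrow the log-determinant potential (Lai and Wei, 1982), comparison with a predictable step size (Ward et al., 2019), and exponential drift bounds (Hajek, 1982). Lemma B.1 is a sector argument in the tradition of Zames (1966) and Lessard et al. (2016). The example in Theorem 3.3 uses the equality case of the inequality of Kantorovich (1948).

## 6. Conclusion

For losses of quadratic growth, LN stabilizes itself below a sharp leverage threshold and can diverge above it, with an explicit exponent. For bounded gradients with a margin, it guarantees a lifetime of $r\exp(\Theta(1/\sqrt{1-\rho}))$ and in general no more.

These results concern weight growth in one layer under i.i.d. single edits. They do not cover batches coupled by a ridge solve, or the recall of individual facts. Assumption 3.5 excludes globally bounded losses, which are covered only after the anchor repair. The required warm-up depends on the dimensions, the step size and the stream. We report no experiments, and measuring $\rho$ in deployed models is a natural next step.

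## References

- Antrobius, D. and Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.
- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.
- Borkar, V. (1997). Stochastic approximation with two time scales. *Systems Control Lett.* 29.
- Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
- Gu, X. et al. (2025). UltraEdit: Training-, subject-, and memory-free lifelong editing in language models. arXiv:2505.14679.
- Gupta, A. et al. (2025). Lifelong knowledge editing requires better regularization. arXiv:2502.01636.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Kantorovich, L. (1948). Functional analysis and applied mathematics. *Uspekhi Mat. Nauk* 3.
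- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lessard, L., Recht, B. and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- Li, Z. et al. (2025). Reinforced lifelong editing for language models. *ICML*.
- Liu, B. et al. (2026). Rethinking sequential locate-then-edit: Optimality and stability. arXiv:2611.33692.
- Liu, M. et al. (2026). Norm anchors make model edits last. arXiv:2602.02543.
- Ma, X. et al. (2026). More edits, more stable: Understanding the lifelong normalization in sequential model editing. arXiv:2605.11836.
- Naik, A., Wan, Y., Tomar, M. and Sutton, R. (2024). Reward centering. arXiv:2405.09999.
- Ward, R., Wu, X. and Bottou, L. (2019). AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*.
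- Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control* 11.

## Appendix A. Preliminaries and Auxiliary Estimates

Positive constants $c,C$ may depend on the stream, the dimensions, $W_0$, $\gamma$, $\epsilon_0$ and $a$. They do not depend on $r$, $D$ or time. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ edits.

Set $\Delta_t=W_t-W_{t-1}$ and $y_t=\sqrt{1-1/t}\,x_t$. For $t>r$, recursion (1) gives

$$\Psi_t=\Psi_{t-1}+y_ty_t^\top,\qquad P_t\Delta_t=-x_th_t^\top,\qquad P_t:=\frac{\Psi_t^{1/2}}{\gamma(1-1/t)\sqrt{t-d-1}}.\tag{4}$$

Also put

$$Z_t^2=1+\|W_t\|^2+|m_t|^2,\qquad q_t=y_t^\top\Psi_{t-1}^{-1}y_t,\qquad\bar q_t=\min\{q_t,1\}.$$

Under either assumption, $|x_t|\le CZ_{t-1}$. Moreover $\mathbb E_{t-1}[x_th_t^\top]=G_t:=G(W_{t-1},m_{t-1})$.

**Lemma A.1 (Whitening).** *Suppose $D_r\le Cr$. For $t>r$ and $r\le n<N$:*

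*(a) $|\Psi_t^{-1/2}y_t|^2\le C\bar q_t$, $\ \|\Delta_t\|^2\le Ct\bar q_t$, $\ Z_t\le Ct^{3/2}$, and $\sum_{r<t\le N}\bar q_t\le C\log N$.*

*(b) $|(\Psi_{t-1}^{-1/2}-\Psi_t^{-1/2})y_t|\le q_t^{3/2}$.*

*(c) If $w_t>0$ is nonincreasing and $Q_t=w_tP_t$, then*

$$\max_{n<t\le N}\|Q_t\|+\sum_{n+1<t\le N}\|Q_t-Q_{t-1}\|\le Cw_{n+1}(\operatorname{tr}\Psi_N/n)^{1/2}.$$

*Proof.* (a) Sherman–Morrison gives $|\Psi_t^{-1/2}y_t|^2=q_t/(1+q_t)$, which yields the first two bounds. Summing the steps gives $\|W_t\|\le Ct^{3/2}$. The same bound holds for $v_t$, and for $m_t$ as a convex combination of $m_r$ and later gradients. Hence $\operatorname{tr}\Psi_N\le CN^4$, and

$$\log2\sum_{r<t\le N}\bar q_t\le\sum_{r<t\le N}\log(1+q_t)=\log\frac{\det\Psi_N}{\det\Psi_r}\le C\log N.$$

(b) Use $X^{-1/2}=\frac2\pi\int_0^\infty(X+s^2I)^{-1}ds$. By Sherman–Morrison, the vector to be bounded is

$$\frac2\pi\int_0^\infty\frac{q(s)}{1+q(s)}(\Psi_{t-1}+s^2I)^{-1}y_t\,ds,\qquad q(s)=y_t^\top(\Psi_{t-1}+s^2I)^{-1}y_t\le q_t .$$

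In an eigenbasis of $\Psi_{t-1}$, each coordinate is in absolute value at most $q_t$ times that of $\Psi_{t-1}^{-1/2}y_t$. The latter vector has norm $\sqrt{q_t}$.

(c) Write $Q_t=s_t\Psi_t^{1/2}$, where $s_t$ is nonincreasing and $s_{n+1}\le Cw_{n+1}/\sqrt n$. The square root is operator monotone, so

$$\|Q_t-Q_{t-1}\|\le s_{n+1}\operatorname{tr}(\Psi_t^{1/2}-\Psi_{t-1}^{1/2})+(s_{t-1}-s_t)\operatorname{tr}\Psi_N^{1/2}.$$

Both terms telescope. Also $\|Q_t\|\le s_{n+1}\operatorname{tr}\Psi_N^{1/2}$ and $\operatorname{tr}\Psi_N^{1/2}\le(d\operatorname{tr}\Psi_N)^{1/2}$. ∎

For diagonal whitening, apply (a) and (b) to each coordinate and sum. The remaining arguments are unchanged.

**Lemma A.2 (Concentration).** *Let $\xi_t$ be real martingale differences with $|\xi_t|\le Ct^3$, and let $s\ge2$. With probability at least $1-s^{-2}$, for all $N\ge s$ and $n<N$,*

$$\Big|\sum_{n<t\le N}\xi_t\Big|\le C\sqrt{\log N}\,\Big(1+\sum_{n<t\le N}\big(\xi_t^2+\mathbb E_{t-1}\xi_t^2\big)\Big)^{1/2}.$$

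*On this event, if $n\ge s$ and $w_t>0$ is nonincreasing, then $|\sum_{n<t\le N}w_t\xi_t|$ is at most $w_{n+1}$ times the right side.*

*Proof.* For square-integrable martingale differences, Theorem 2.1 of Bercu and Touati (2008) states that

$$\mathbb P\Big(\Big|\sum\xi_t\Big|\ge x,\ \sum(\xi_t^2+\mathbb E_{t-1}\xi_t^2)\le y\Big)\le2e^{-x^2/(2y)}.$$

Take $y=2^k$ and $x=C'\sqrt{y\log N}$ with $C'$ large. A union bound over $0\le k\le C\log N$, $n<N$ and $N\ge s$ proves the first claim. Summation by parts gives the second. ∎

Each proof uses a bounded number of such events with $s=r$. For large $r$, their total failure probability is below $1/r$.

A *block* is an interval $(n,n']$ with $n=2^jr$ and $n<n'\le2n$. Every interval $(r,N]$ splits into blocks with distinct $j\ge0$.

## Appendix B. Theoretical Proofs and Derivations

### B.1 Proof of Theorem 3.2

We first bound the growth of the running mean up to terms linear in $G$. By (4), these terms nearly telescope over time. A second lemma shows that bursts of the weights are too small to spoil the telescoping.

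**Lemma B.1 (Loop gain).** *Let $\nu=K^{-1}\bar h$ and $a>\chi$. There are constants $A,B\in\mathbb R$ such that, for all $W$ and $m$,*

$$\langle m,V(W)-m\rangle\le a|m|^2-c\,(1+\|W\|^2+|m|^2)+\langle AW+Bm\nu^\top,\ G(W,m)\rangle+C .$$

*Proof.* Put $k=\langle\nu,h\rangle$, $u=Wh$ and $G=G(W,m)$. Then

$$\mathbb E[(1-k)h]=0,\qquad\mathbb Ek=\mathbb Ek^2=\rho,\qquad\mathbb E(1-k)^2=1-\rho .$$

In particular $\mathbb Eu=\mathbb E[ku]$, so

$$\mathbb E\langle u,v\rangle=\langle W,G\rangle+\langle m,\mathbb Eu\rangle\le\langle W,G\rangle+\sqrt\rho\,|m|\,(\mathbb E|u|^2)^{1/2}.$$

Inequality (2) reads $\mathbb E|v|^2\le(\alpha+\beta)\mathbb E\langle u,v\rangle-\alpha\beta\,\mathbb E|u|^2+b$. Fix $\eta\in(0,\alpha\beta)$ and put $s=(\alpha+\beta)^2/(4(\alpha\beta-\eta))>1$. Completing the square gives

$$\mathbb E|v|^2\le(\alpha+\beta)\langle W,G\rangle+s\rho|m|^2-\eta\,\mathbb E|u|^2+b.$$

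Since $\mathbb E[kv]=G\nu+\rho m$, it follows that

$$\mathbb E|v-km|^2\le(\alpha+\beta)\langle W,G\rangle-2\langle m,G\nu\rangle+(s-1)\rho|m|^2-\eta\,\mathbb E|u|^2+b.\tag{5}$$

Next, splitting $1=k+(1-k)$ gives

$$V(W)-m=G\nu-(1-\rho)m+\mathbb E[(1-k)(v-km)].$$

By Young's inequality, for any $p>0$,

$$\langle m,V(W)-m\rangle\le\langle m,G\nu\rangle+\Big(\frac p2-1\Big)(1-\rho)|m|^2+\frac1{2p}\mathbb E|v-km|^2 .$$

Insert (5). The terms containing $G$ have the required form, with $A=(\alpha+\beta)/(2p)$ and $B=1-1/p$. The coefficient of $|m|^2$ is

$$-(1-\rho)+\frac{p(1-\rho)}2+\frac{(s-1)\rho}{2p}.$$

Its infimum over $p>0$ is $\sqrt{(s-1)\rho(1-\rho)}-(1-\rho)$, which tends to $\chi$ as $\eta\downarrow0$. Choose $\eta$ and $p$ so that the coefficient is below $a$. The bound $\mathbb E|u|^2\ge\lambda_{\min}(K)\|W\|^2$ completes the proof. ∎

**Lemma B.2 (Bursts).** *Let $M_N=\max_{r\le t\le N}Z_t$. With probability at least $1-2r^{-2}$, for all $N\ge r$,*

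$$M_N^2\le C\Big(D^2+\sum_{r<t\le N}\frac{Z_{t-1}^2}t+N\log^2N\Big).$$

*Proof.* By (2), $\langle W,\nabla L(W)\rangle\ge c\|W\|^2-C$. Integrating along rays from the unit sphere gives $L(W)\ge c\|W\|^2-C$, with new constants. Smoothness gives a quadratic upper bound. So for a large constant $C_1$, the function

$$\Phi(W,m)=L(W)-\langle m,W\bar h\rangle+C_1(1+|m|^2)$$

is comparable to $1+\|W\|^2+|m|^2$. Its gradient is Lipschitz, and $\nabla_W\Phi=G$. Writing $\Phi_t=\Phi(W_t,m_t)$ and using $|m_t-m_{t-1}|\le CZ_{t-1}/t$, we obtain

$$\Phi_t-\Phi_{t-1}\le\langle G_t,\Delta_t\rangle+CZ_{t-1}^2/t+Ct\bar q_t.\tag{6}$$

The preconditioner depends on the current edit, so $\langle G_t,\Delta_t\rangle$ need not have negative conditional mean. Put $\pi_t=\mathbb E_{t-1}\bar q_t$ and

$$Y=\mathbb E_{t-1}[y_th_t^\top]=\sqrt{1-1/t}\,G_t,\qquad Y'=\mathbb E_{t-1}[y_th_t^\top\mathbf 1_{q_t\le1}].$$

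The event $q_t>1$ has conditional probability at most $\pi_t$, so $\|Y-Y'\|\le CZ_{t-1}\pi_t$. Also $\|\Psi_{t-1}^{-1/2}Y'\|\le1$. Apply Lemma A.1(b) on $\{q_t\le1\}$ and Lemma A.1(a) on its complement. This gives

$$\big\|\mathbb E_{t-1}[\Psi_t^{-1/2}y_th_t^\top]-\Psi_{t-1}^{-1/2}Y'\big\|\le C\pi_t .$$

Since $\langle Y',\Psi_{t-1}^{-1/2}Y'\rangle\ge0$ and $\|Y\|\le CZ_{t-1}$, we conclude that

$$\mathbb E_{t-1}\langle G_t,\Delta_t\rangle=-\gamma\sqrt{t-d-1}\,\big\langle Y,\mathbb E_{t-1}[\Psi_t^{-1/2}y_th_t^\top]\big\rangle\le C\sqrt t\,Z_{t-1}\pi_t.\tag{7}$$

Apply Lemma A.2 to $\pi_t-\bar q_t$, whose square is at most $\pi_t+\bar q_t$. With Lemma A.1(a), the sum $S=\sum_{r<t\le N}\pi_t$ satisfies $S\le C\log N+C\sqrt{S\log N}$. Thus $S\le C\log N$.

Now apply Lemma A.2 to $\xi_t=\langle G_t,\Delta_t\rangle-\mathbb E_{t-1}\langle G_t,\Delta_t\rangle$, for which

$$\xi_t^2+\mathbb E_{t-1}\xi_t^2\le CtZ_{t-1}^2(\bar q_t+\pi_t).$$

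Together with (7), this bounds every partial sum of $\langle G_t,\Delta_t\rangle$ up to time $N$ from above by $CM_N\sqrt N\log N$. Summing (6) and maximizing over the endpoint gives

$$cM_N^2\le CD^2+C\sum_{r<t\le N}Z_{t-1}^2/t+CN\log N+CM_N\sqrt N\log N.$$

Young's inequality absorbs the last term. ∎

**Completion of the proof.** Define

$$f_t=D(t/r)^a\log^4t,\qquad w_t=\frac1{tf_t^2},\qquad J_N=\sum_{r<t\le N}w_tZ_{t-1}^2 .$$

Let $U_t=AW_t+Bm_t\nu^\top$ and

$$\zeta_t=\langle m_{t-1},x_t\rangle-\langle U_{t-1},x_th_t^\top\rangle,\qquad\xi_t=\zeta_t-\mathbb E_{t-1}\zeta_t .$$

Then $|\xi_t|\le CZ_{t-1}^2$, and Lemma B.1 gives $\mathbb E_{t-1}\zeta_t\le a|m_{t-1}|^2-cZ_{t-1}^2+C$.

Work on the event of Lemma B.2 and the event of Lemma A.2 for $\xi_t$. We prove $J_N\le1$ by induction, starting from $J_r=0$.

*Step 1: consequences of $J_N\le1$.* Since $f_t$ is increasing, for $r\le n\le N$ we have

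$$\sum_{r<t\le n}Z_{t-1}^2\le nf_n^2,\qquad\operatorname{tr}\Psi_n\le Cnf_n^2,\qquad M_n^2\le C(f_n^2+n\log^2n).\tag{8}$$

Also $f_t^2/f_{t-1}^2\ge1+2a/t$, so

$$\frac{|m_t|^2}{f_t^2}-\frac{|m_{t-1}|^2}{f_{t-1}^2}\le w_t\Big(2\langle m_{t-1},x_t\rangle-2a|m_{t-1}|^2+\frac{|x_t|^2}t\Big).$$

Sum over $r<t\le N$ and use (4) with $Q_t=w_tP_t$. This yields

$$\frac{|m_N|^2}{f_N^2}+cJ_N\le\frac1{\log^8r}+\frac Cr+C\sum w_t+2\sum w_t\xi_t-2\sum\langle U_{t-1},Q_t\Delta_t\rangle.\tag{9}$$

*Step 2: estimates on a block.* Fix a block $(n,n']\subset(r,N]$ and write $M=M_{n'}$. Note that $f_{n'}\le Cf_n$. On this block, $\sum w_t\le f_n^{-2}$. By (8), $\sum Z_{t-1}^4\le CM^2nf_n^2$, so Lemma A.2 gives

$$\Big|\sum w_t\xi_t\Big|\le\frac{CM\sqrt{\log n}}{\sqrt n\,f_n}\le C\Big(\sqrt{\frac{\log n}n}+\frac{\log^{2}n}{f_n}\Big).$$

By Lemma A.1(c) and (8), the maximum and the total variation of $Q_t$ on the block are at most $C/(nf_n)$. For the first part of $U_{t-1}$, use

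$$2\langle W_{t-1},Q_t\Delta_t\rangle=\langle W_t,Q_tW_t\rangle-\langle W_{t-1},Q_tW_{t-1}\rangle-\langle\Delta_t,Q_t\Delta_t\rangle .$$

Summation by parts bounds the sum of the first two terms by $CM^2/(nf_n)$ in absolute value. For the third term, (4), Cauchy–Schwarz and Lemma A.1(a) give

$$0\le\sum\langle\Delta_t,Q_t\Delta_t\rangle\le\sum w_t\|\Delta_t\||x_t|\le\frac{C\sqrt{n\log n}\,\sqrt{nf_n^2}}{nf_n^2}=\frac{C\sqrt{\log n}}{f_n}.$$

For the second part of $U_{t-1}$, the total variation of $m_t$ on the block is $\sum|x_t|/t\le CM$. So the maximum and total variation of $Q_tm_{t-1}\nu^\top$ are at most $CM/(nf_n)$. Summation by parts gives

$$\Big|\sum\langle Q_tm_{t-1}\nu^\top,\Delta_t\rangle\Big|\le\frac{CM^2}{nf_n}.$$

Finally, (8) gives $M^2/(nf_n)\le C(f_n/n+\log^2n/f_n)$. Since $f_n\ge\log^4n$, the block contributes at most

$$C\Big(\frac{f_n}n+\frac1{\log^2n}\Big)$$

to the right side of (9).

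*Step 3: closing the induction.* Sum over $n=2^jr$. Because $a<1$, we have $\sum_jf_n/n\le CD\log^4r/r\le C/\log r$. Also $\sum_j\log^{-2}n\le C/\log r$. Hence

$$|m_N|^2/f_N^2+cJ_N\le C/\log r .$$

For large $r$, this gives $|m_N|\le f_N$ and $J_N\le1/2$. By (8),

$$J_{N+1}-J_N=w_{N+1}Z_N^2\le C\big(N^{-1}+\log^{-6}N\big)\le1/2 .$$

The induction is complete. The theorem follows from $|m_N|\le f_N$ and the first bound in (8). ∎

### B.2 Proof of Theorem 3.3

**The stream.** Define acute angles by $\cos^2\psi=\rho$, $\tan\varphi=\kappa^{-1/2}$ and $\theta=\pi/2-2\varphi$. Then

$$\tan\theta=\frac{\kappa-1}{2\sqrt\kappa},\qquad\chi=\frac{\sin\psi\,\sin(\theta-\psi)}{\cos\theta}.$$

Since $\chi>0$, we have $\psi<\theta$ and so $\varphi+\psi<\pi/2$.

Take $d=d_h=1$, $W_0=1$ and $\ell(u)=Hu^2/2$. The two edits are as follows, with $s>0$ small enough that $h\le1$.

| Probability | Key $h$ | Curvature $H$ |
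|---|---|---|
| $p_1=\cos^2(\varphi+\psi)$ | $s\cos\varphi/\cos(\varphi+\psi)$ | $1$ |
| $p_2=\sin^2(\varphi+\psi)$ | $s\sin\varphi/\sin(\varphi+\psi)$ | $\kappa$ |

Both losses are minimized at $W=0$, and (2) holds with $(\alpha,\beta,b)=(1,\kappa,0)$.

Identify a random variable $X$ with the vector $(\sqrt{p_1}X_1,\sqrt{p_2}X_2)$, so that $\mathbb E[XY]$ is the Euclidean inner product. The variables $h$, $1$ and $Hh$ have polar angles $\varphi$, $\varphi+\psi$ and $\varphi+\theta$. Thus the leverage is $\cos^2\psi=\rho$. With $B=\mathbb E[Hh]/\mathbb E[Hh^2]$, we also get

$$B\bar h=\frac{\cos(\theta-\psi)\cos\psi}{\cos\theta}=1+\chi .$$

Since $V(W)=\mathbb E[Hh]W$ and $G(W,m)=\mathbb E[Hh^2]W-m\bar h$, we have the exact identity

$$V(W)-m=\chi m+B\,G(W,m).$$

**Growth.** The identity gives $x_t=\chi m_{t-1}+Bx_th_t+\xi_t$, where the $\xi_t$ are martingale differences with $|\xi_t|\le CZ_{t-1}$. Let

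$$g_t=\prod_{r<i\le t}(1+\chi/i)=(1+O(1/r))(t/r)^\chi,\qquad w_t=\frac1{tg_t}.$$

By (1) and (4),

$$m_T/g_T=m_r+\sum_{r<t\le T}w_t(\xi_t-BP_t\Delta_t).\tag{10}$$

Choose $a\in(\chi,(1+\chi)/2)$ and a constant $D\ge D_r$. By Appendix B.1, (8) holds for all $n\ge r$ with probability at least $1-1/r$. On a block $(n,n']$, Lemma A.2 bounds the martingale part of (10) by $Cw_nf_n\sqrt{n\log n}$. Lemma A.1(c) and summation by parts bound the other part by $Cw_nf_nM_{n'}$. The block therefore contributes at most

$$C\,\frac{f_n}{g_n}\Big(\frac{f_n}n+\frac{\log n}{\sqrt n}\Big).$$

Since $2a-\chi<1$ and $a-\chi<1/2$, these bounds sum to $O(r^{-1/2}\log^8r)$.

By the law of large numbers, $m_r\to\mathbb E[Hh]>0$. Hence

$$\sup_{T\ge r}\big|(T/r)^{-\chi}m_T-\mathbb E[Hh]\big|\longrightarrow0\quad\text{in probability as }r\to\infty.$$

Finally, $|m_T|\le T^{-1}\sum_{t\le T}|v_t|\le\kappa R_T$. ∎

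### B.3 Proof of Corollary 3.4

Lemma A.1(a) and Cauchy–Schwarz give $\|W_T\|\le CT\sqrt{\log T}$. So $\hat\chi\le1$, whatever the value of $\chi$.

Suppose $\hat\chi<s<1$. Recursion (1) gives

$$m_T=\frac1T\sum_{t\le T}v_t,\qquad\operatorname{tr}\Psi_T=d\epsilon_0+\sum_{t\le T}|v_t-m_T|^2 .$$

Thus $|m_T|$ and $(\operatorname{tr}\Psi_T/T)^{1/2}$ are $O(T^s)$. Each interval $[T,2T)$ contains a time $t$ with $\|W_t\|^2\le2R_{2T}^2$. Hence $D_t\le t/\log^5t$ infinitely often.

Fix $a\in(\max\{\chi,0\},1)$ and a large $n$. Apply Theorem 3.2 conditionally at the first time $t\ge n$ with $D_t\le t/\log^5t$. This gives $\mathbb P(a<\hat\chi<1)\le1/n$. Let $n\to\infty$, and then let $a$ decrease to $\max\{\chi,0\}$. The last claim follows from Theorem 3.2 applied at step $r$. ∎

### B.4 Proof of Theorem 3.6

**Proof of Part (a).** Put $m_*=V(W_0)$. We have $|x_t|\le2\Lambda$ and $\mathbb E_{t-1}[x_tx_t^\top]\succeq\sigma^2I$. Applying Lemma A.2 entrywise shows that, with probability $1-O(r^{-2})$,

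$$\Psi_t\succeq\tfrac12\sigma^2tI\ \text{ for all }t\ge r,\qquad|m_r-m_*|\le C\sqrt{\log r/r}.\tag{11}$$

Let $\tau$ be the first $t\ge r$ at which one of the following conditions fails:

$$\Psi_t\succeq\tfrac12\sigma^2tI,\qquad|m_t-m_*|\le\delta,\qquad\|W_t\|\le\sqrt t .$$

*The weights stay small up to time $\tau$.* Let $r<t\le\tau$. Both $P_{t-1}$ and $P_t$ lie between $cI$ and $CI$, so $\|\Delta_t\|\le C$. The square root is Lipschitz on matrices bounded below by $cI$, so $\|P_t-P_{t-1}\|\le C/t$.

Put $S_t=\langle W_t,P_tW_t\rangle^{1/2}$. By (4),

$$S_t^2-S_{t-1}^2=\langle W_{t-1},(P_t-P_{t-1})W_{t-1}\rangle-2\langle W_{t-1},x_th_t^\top\rangle+\langle\Delta_t,P_t\Delta_t\rangle .$$

The first and last terms are bounded, and the middle term is $O(S_{t-1})$. Hence $|S_t-S_{t-1}|\le C$. The margin condition gives $\mathbb E_{t-1}[S_t^2-S_{t-1}^2]\le C-cS_{t-1}$. By concavity of the square root, $\mathbb E_{t-1}[S_t-S_{t-1}]\le-c$ whenever $S_{t-1}$ exceeds a constant.

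A second-order expansion now shows that, for a small constant $\eta>0$,

$$\mathbb E_{t-1}e^{\eta S_t}\le(1-c)\,e^{\eta S_{t-1}}+C\qquad\text{on }\{\tau\ge t\}.$$

Since $S_r\le C$, iteration gives $\sup_t\mathbb E[e^{\eta S_t}\mathbf 1_{\tau\ge t}]\le C$. By Markov's inequality and a union bound, with probability $1-O(r^{-2})$,

$$\|W_t\|\le C\log t\qquad\text{for all }r\le t\le\tau.\tag{12}$$

*The mean moves slowly.* Put $k_t=\langle\nu,h_t\rangle$ with $\nu=K^{-1}\bar h$. By (4), $k_tx_t=-P_t\Delta_t\nu$. So for finite $T\le\tau$,

$$m_T-m_r=\sum_{r<t\le T}\frac{(1-k_t)x_t}t-\sum_{r<t\le T}\frac{P_t}t\Delta_t\nu .$$

Cauchy–Schwarz gives $|\mathbb E_{t-1}[(1-k_t)x_t]|\le2\Lambda\sqrt{1-\rho}$. On a block $(n,n']$, the martingale part of the first sum is $O(\sqrt{\log n/n})$ by Lemma A.2. The second sum is $O(\log n/n)$ by Lemma A.1(c), summation by parts and (12). Summing over blocks and using (11) gives

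$$|m_T-m_*|\le2\Lambda\sqrt{1-\rho}\,\log(T/r)+C\sqrt{\log r/r}.\tag{13}$$

Suppose $\tau$ is finite and $\sqrt{1-\rho}\,\log(\tau/r)\le\delta/(4\Lambda)$. For large $r$, (11)–(13) show that all three conditions hold at time $\tau$, a contradiction. So (12) holds on the whole claimed interval.

**Proof of Part (b).** Take $d=d_h=1$ and $p=\rho/2$. The key is $h_+=1$ with probability $p$, and $h_-\in(0,1)$ otherwise. As $h_-$ moves from $0$ to $1$, the leverage $\bar h^2/\mathbb Eh^2$ moves continuously from $p$ to $1$. Choose $h_-$ so that it equals $\rho$.

The label $y\in\{0,1\}$ has mean $4/5$ on $h_+$ and mean $1/5$ on $h_-$. Use the cross-entropy loss $\ell(u)=\log(1+e^u)-yu$. Then $v=\mathsf s(Wh)-y$, where $\mathsf s$ is the logistic function. By the intermediate value theorem, we can choose $W_0$ with $V(W_0)=0$.

*The assumption holds.* We have $|v|\le1$ and $\operatorname{Var}v\ge4/25$. For $|m|\le1/10$ and large $|u|$, the quantity $\mathsf s(u)-\mathbb E[y\mid h]-m$ has the sign of $u$ and absolute value at least $1/20$. Thus

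$$\langle W,G(W,m)\rangle\ge\tfrac1{20}\,\mathbb E|Wh|-C .$$

This verifies Assumption 3.5 with $\delta=1/10$. The same computation applies after a constant key coordinate is added, as claimed in Section 4.

*The loop has no equilibrium.* The logits $Wh_+$ and $Wh_-$ have the same sign, so $\mathsf s(Wh_+)-\mathsf s(Wh_-)\le1/2$. Therefore, for every $W$,

$$\frac{\operatorname{Cov}(v,h)}{\bar h}=\sqrt{p(1-p)}\,\sqrt{\frac{1-\rho}\rho}\,\Big(\mathsf s(Wh_+)-\mathsf s(Wh_-)-\frac35\Big)\le-\frac{\sqrt{1-\rho}}{20},\tag{14}$$

where we used $p(1-p)\ge\rho/4$.

*The weight must grow.* Let $n\ge r$ and $N=\lfloor n\exp(80/\sqrt{1-\rho})\rfloor$. By (1) and (4),

$$-\frac1{\bar h}\sum_{n<t\le N}\frac{P_t}t\Delta_t=(m_N-m_n)+\sum_{n<t\le N}\frac{x_t(h_t-\bar h)}{t\,\bar h}.\tag{15}$$

The first term on the right is at most $2$. The conditional mean of $x_t(h_t-\bar h)$ is $\operatorname{Cov}(v,h)$ at $W_{t-1}$. So by (14), the conditional means in the last sum add up to at most $-4+O(1/n)$.

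On the event of Lemma A.2 with threshold $s$, the martingale part of that sum is $O(\sqrt{\log n/n})$ for all $n\ge s$. If $s\ge r$ is large, the right side of (15) is then at most $-1$ for all $n\ge s$.

Since $\Psi_N\le CN\le Cn$, Lemma A.1(c) and summation by parts bound the absolute value of the left side of (15) by

$$\frac Cn\max_{n\le t\le N}|W_t|.$$

This proves (3) for all $n\ge s$, with probability at least $1-s^{-2}$. Taking $s=r$ gives the statement for a long warm-up. Letting $s\to\infty$ with $r$ fixed gives the almost-sure statement.

Finally, each label has conditional probability at least $1/5$. So the expected loss at $W$ is at least $\bar h|W|/5$, which justifies the loss claim following the theorem. ∎
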